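# Electricity Distribution Network Reconfiguration with Comparable Demands: The Tight Exponents 2/7 and 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

*Distribution network reconfiguration (DNR) asks for the spanning tree of a power network that serves all loads with the least resistive loss. Khodabakhsh et al. showed that DNR is strongly NP-hard even when all demands and resistances equal one, and gave a non-multiplicative performance bound for local search. The best approximation ratios obtained since, for general networks with $n$ load buses, are $O(\sqrt n)$ for equal resistances and $O(n)$ for arbitrary ones. We give a deterministic polynomial time algorithm with ratio $\tilde O(n^{2/7})$ for equal demands and equal resistances, and $\tilde O(n^{2/3})$ for equal demands and arbitrary resistances. We prove that neither exponent can be lowered unless P = NP. More generally, we determine the optimal exponent for every polynomial bound on the spread of the demands and of the resistances.*

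## 1. Introduction

A distribution network has more lines than it uses at any one time. The operator opens switches until the remaining lines form a spanning tree rooted at the substation. Since the loss on a line is quadratic in its load, the choice of tree can change the total loss substantially. *Distribution Network Reconfiguration* (DNR) is the problem of making this choice optimally.

Khodabakhsh et al. [1] proved two theorems on the approximability of DNR. The first is that the problem is strongly NP-hard, already for unit demands and unit resistances. The second is that local search returns a tree $T$ with $M-f(T)\ge(\frac16-\epsilon)(M-f(T^*))$, where $f$ is the loss, $T^*$ is optimal, and $M$ is an upper bound on the loss. This inequality does not bound $f(T)/f(T^*)$. Later work gave bounds on this ratio, but for the unit case it left everything between NP-hardness and $O(\sqrt n)$ open.

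**Our results:** We replace the two theorems of [1] by upper and lower bounds whose exponents match. Here $n$ is the number of load buses, and $\tilde O$ hides a factor $\log^{O(1)}n$.

1. For unit demands and unit resistances, the case shown NP-hard in [1], we give a deterministic $\tilde O(n^{2/7})$-approximation. We prove that ratio $n^{2/7-\epsilon}$ is NP-hard to achieve. The previous best ratio was a randomized $O(\sqrt n)$ [6].
2. For equal demands and arbitrary resistances, we give a deterministic $\tilde O(n^{2/3})$-approximation and prove that $n^{2/3-\epsilon}$ is NP-hard. The previous best ratio in terms of $n$ was $O(n)$ [4].
3. Both results are cases of one formula. If the demands differ by a factor of at most $n^\alpha$ and the resistances by a factor of at most $n^\beta$, the optimal exponent is
$$\theta(\alpha,\beta)=\min\left\{\frac{2(1+\alpha+\beta)}7,\ \frac{2(1+\alpha)}3,\ \frac{1+\beta}3,\ 1\right\}.\tag{1}$$

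Section 2 discusses earlier work and Section 3 defines the problem. Section 4 proves the lower bound. Section 5 develops the flow structure that the algorithm uses, and Section 6 gives the algorithm and its guarantee. Section 7 concludes.

## 2. Related Work

The standard heuristic for DNR is *branch exchange*, due to Civanlar et al. [2] and Baran and Wu [3]. It repeatedly swaps a tree line for a non-tree line when this lowers the loss. It is the local search analyzed in [1].

Gupta et al. [4] gave the first multiplicative guarantees. They showed that a shortest-path tree is an $O(n)$-approximation, and obtained ratio $O(|\mathcal E|-n)$ by random edge deletion. For grids with uniform demands and resistances and a corner root, they obtained ratio $2+o(1)$. Ito et al. [5] improved this to $9/8+o(1)$. These grid results do not extend to general networks.

The closest work is by Wallisch et al. [6]. For a single substation they gave a randomized $O(\sqrt n)$-approximation under uniform resistances, and proved APX-hardness under non-uniform resistances. They also proved $n^{1-\epsilon}$-hardness when the number of sources is unrestricted. That reduction does not apply to the single-substation problem studied here.

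Following [6], we view a tree as a *confluent flow*, in which all flow leaving a node uses one edge. Such flows were studied by Chen, Rajaraman and Sundaram [7]. Our main external tool is the congestion theorem of Chen et al. [8]. Golin et al. [9] gave a confluent rounding that also bounds the maximum path length. We instead need to preserve moments of the path lengths, which we do using dual prices. Our sampling step uses Raghavan's derandomization method [13].

Our reduction uses a chain of two-sided variable gadgets, as in the disjoint paths reduction of Even, Itai and Shamir [12]. Forcing paths to collide in order to obtain a polynomial gap goes back to Guruswami et al. [11]. Shepherd and Vetta [10] did this for capacitated single-sink flows, using edges that only small demands can traverse. We replace capacities by resistances and make the colliding load grow over several stages.

## 3. Problem Formulation

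We use the model of [1]. The network is a connected graph $\mathcal G(\mathcal N,\mathcal E)$ with root $0$ and $n\ge2$ load buses. Line $e$ has resistance $R_e>0$. Load bus $i$ has active and reactive demands $p_i,q_i\ge0$, with $d_i=p_i+q_i>0$. For a line $e$ of a spanning tree $T$, let $c_e$ be the set of buses that $e$ separates from the root. The problem is
$$\min_T\ \sum_{e\in T}R_e\Big[\Big(\sum_{i\in c_e}p_i\Big)^2+\Big(\sum_{i\in c_e}q_i\Big)^2\Big].\tag{P1}$$
With $R_e=p_i=1$ and $q_i=0$ it becomes
$$\min_T\ \sum_{e\in T}|c_e|^2.\tag{P2}$$

Define the *load* of $e$ as $F_e=\sum_{i\in c_e}d_i$, and let
$$f(T)=\sum_{e\in T}R_eF_e^2,\qquad \mathrm{OPT}=\min_Tf(T).$$
The objective of (P1) lies between $f(T)/2$ and $f(T)$, and equals $f(T)$ when $q=0$. We therefore work with $f$ and call it the loss. Our guarantee depends on
$$W=\frac{\sum_id_i}{\min_id_i},\qquad\rho=\frac{\max_eR_e}{\min_eR_e}.$$
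For equal demands, $W=n$.

We think of demands as traveling toward the root. The *length* $\ell(P)$ of a path is its total resistance, and distances refer to this length.

## 4. Hardness Result

The reduction sends one large load along a trunk. If a given formula is unsatisfiable, this load must pick up many smaller loads in each stage. It then either leaves the trunk through a high resistance or overloads the end of the trunk.

**Theorem 1 (Hardness result).** *Fix rational $\alpha,\beta\ge0$ and $\epsilon>0$. It is NP-hard to approximate (P1) within $n^{\theta(\alpha,\beta)-\epsilon}$, even if $q=0$, the demands are integers in $[1,n^\alpha]$, and the resistances are integers in $[1,n^\beta]$. In particular, (P2) is NP-hard to approximate within $n^{2/7-\epsilon}$.*

*Proof.* Write $\theta=\theta(\alpha,\beta)$ and fix an integer $k>3/\epsilon$. Constants in this section may depend on $k$. Take a 3-SAT formula with at most $m$ variables and at most $m$ clauses, where $m$ is large. For a large constant $c$, set
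$$K=m^{2k},\quad n=\lceil(cmK)^{1/\theta}\rceil,\quad\Delta=\lfloor n^\alpha\rfloor,\quad\rho=\lfloor n^\beta\rfloor,\quad L=\lceil K^2/\rho\rceil.$$
The network has stages $j=0,\dots,k$, with parameters
$$D_j=Lm^j,\qquad r_j=K^2/m^{2j}.$$
Thus $D_j^2r_j=K^2L^2$ and $D_k=L\sqrt K$. Each stage has its own $K$ copies of every clause. Demands and resistances are $1$ unless stated otherwise.

*Trunk.* The trunk starts at a bus $z$, runs through stages $0,\dots,k$ in order, and ends with a path of $K$ lines to the root. A stage is a chain of gadgets, one per variable, and consecutive gadgets share a junction bus. A gadget joins its two junctions by two internally disjoint paths, called *sides*, one for each literal of the variable. The interior of a side consists of a spare bus, followed by one *occurrence bus* for each clause copy of the stage that contains the literal.

*Thin paths.* A thin path of stage $j$ has $L_j=\min(L,r_j)$ lines, each of resistance $\lceil r_j/L_j\rceil\le\rho$. Its length lies in $[r_j,2r_j]$. Every clause copy has a *clause bus*, joined to each of its occurrence buses by a thin path of its stage. Every occurrence bus is joined to the root by another such path.

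*Loads.* To place load $D$ at a bus, attach $\lceil(D-1)/\Delta\rceil$ leaves whose demands are integers in $[1,\Delta]$ summing to $D-1$. Place load $KL$ at $z$, and load $D_j$ at every clause bus of stage $j$.

The number of buses so far is
$$O\big(mKL+mK^{3/2}L/\Delta\big)=O\Big(m\Big(K+\frac{K^3}\rho+\frac{K^{3/2}}\Delta+\frac{K^{7/2}}{\rho\Delta}\Big)\Big).$$
Since $K\le n^\theta/(cm)$, definition (1) shows that each of the four inner terms is at most $4n/(cm)$. So for large $c$ there are at most $n$ load buses. Add leaves at the root until there are exactly $n$. The construction takes polynomial time.

By Lemmas 1 and 2 below, the optimal losses for unsatisfiable and satisfiable formulas differ by a factor
$$\Omega(K/m^5)=\Omega(n^\theta/m^6)=\Omega(n^{\theta-3/k}),$$
where we used $m^6=K^{3/k}\le n^{3/k}$. This exceeds $n^{\theta-\epsilon}$ for large $m$. ∎

**Lemma 1.** *If the formula is satisfiable, then $\mathrm{OPT}=O(m^3K^3L^2)$.*

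*Proof.* Fix a satisfying assignment and build a tree as follows.

- Connect $z$ to the root along the trunk, using the sides of the false literals.
- On each true side, attach the spare bus to its junction, and connect each occurrence bus to the root by its thin path.
- Connect each clause bus by a thin path to an occurrence bus of a true literal.
- In every other thin path, open only the line at the occurrence bus.
- Keep all leaf lines.

There are $O(mK)$ trunk lines, each with load at most $KL+O(mK)$. Their loss is $O(m^3K^3L^2)$. There are $O(mK)$ thin paths, and one of stage $j$ has load at most $D_j+4L\le5D_j$. Their loss is $O(mK^3L^2)$. The leaves that place a load $D$ lose at most $D^2$, which gives $O(mK^2L^2)$ in total.

The padding loses at most $n$. Since $\theta\ge\min\{2/3,\,2(1+\beta)/7\}$ and $n^\theta=O(mK)$, either $n=O((mK)^{3/2})$ or $n=O((mK)^{7/2}/\rho)$. In both cases $n=O(m^{7/2}K^{3/2}L)=O(m^3K^3L^2)$. ∎

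**Lemma 2.** *If the formula is unsatisfiable, then $\mathrm{OPT}\ge K^4L^2/m^2$.*

*Proof.* Let $\Pi$ be the path from $z$ to the root in a spanning tree. All its lines have load at least $KL=KD_0$.

Suppose $\Pi$ crosses all of stage $j$ inside the trunk. It uses one side of each gadget; declare those literals false. Some clause is then false, so all occurrence buses of its $K$ copies lie on $\Pi$. The tree path from each of these clause buses must reach one of its occurrence buses, and from there it follows $\Pi$. Hence every line of $\Pi$ after stage $j$ has load at least $KD_j$.

If $\Pi$ never leaves the trunk, its last $K$ lines lose at least $K(KD_k)^2=K^4L^2$. Otherwise, suppose it first leaves the trunk in stage $j$. It has crossed all earlier stages, and it now traverses a whole thin path with load at least $KD_j/m$. This loses at least $(KD_j/m)^2r_j=K^4L^2/m^2$. ∎

## 5. Flow Structure

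We first show how to turn a fractional flow into a forest. We then introduce a linear relaxation of DNR and extract from it a set of paths that catches the heavy part of the flow.

### 5.1. Confluent Flows

**Theorem 2 (Confluent rounding [8]).** *Consider a directed graph with $k$ sinks and non-negative node demands. Suppose a splittable flow sends all demands to the sinks, with at most $\kappa$ units visiting any node, counting starting nodes and sinks. Then one can compute in polynomial time a confluent flow that does so with at most $(1+\ln k)\kappa$ units visiting any node.*

The next lemma adds control of path lengths. It also lets each demand be measured in its own unit, which we call its size.

**Lemma 3 (Forest rounding).** *Let $U$ be a set of load buses, let $Z_1,Z_2,\dots$ be disjoint sets of buses outside $U$, called targets, and let $\nu\in\{1,2,3\}$. Each $v\in U$ has a demand $a_v>0$, a size $\sigma_v>0$ and a weight $w_v=a_v/\sigma_v$.*

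*Suppose we are given a path flow $(g_P)$ that sends $w_v$ units from each $v\in U$. Each path is simple and lies in $U$, except for its last bus, which lies in a target. At most $\kappa$ units visit each bus of $U$, and $\omega_j$ units end in $Z_j$.*

*Then one can compute in polynomial time a forest that connects each $v\in U$, through $U$, to one target bus, such that:*

*(a) the buses connected to $Z_j$ have total weight $O((\omega_j+\kappa)\log n)$;*

*(b) under the demands $a_v$, the forest has loss $O(\kappa\log n)\sum_vw_v\sigma_v^2\lambda_v$, for numbers $\lambda_v\ge0$ with*
$$\sum_vw_v\lambda_v^\nu\le2^\nu\sum_Pg_P\,\ell(P)^\nu.$$

*Proof.* Direct each line inside $U$ both ways. Replace $Z_j$ by $\lceil\omega_j/\kappa\rceil$ sinks, and replace each line from $u\in U$ to $Z_j$ by arcs of the same length from $u$ to all these sinks. There are $O(n)$ sinks, since $\sum_j\omega_j\le n\kappa$. Dividing $g$ evenly among the sinks of each target, at most $\kappa$ units visit any node.

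Compute a flow of minimum total length for the demands $w_v$, with capacity $2^\nu\kappa$ at every node. Let $y_u\ge0$ be optimal dual prices for the capacities. Let $\lambda_u$ be the minimum, over paths from $u$ to a sink, of the length plus the prices of all nodes on the path. Then $\lambda_u=y_u$ at sinks, and
$$\lambda_u-y_u\le R_{uu'}+\lambda_{u'}\tag{2}$$
on every arc $uu'$. By complementary slackness, (2) is tight on the arcs used by the optimal flow, and every node with $y_u>0$ is saturated.

Put $I_u=[\lambda_u-y_u,\lambda_u]$, $z_u=\int_{I_u}\nu\xi^{\nu-1}d\xi$, and $X=\sum_vw_v\lambda_v^\nu$. Along a path of the optimal flow from $v$, the intervals $I_u$ lie in $[0,\lambda_v]$ and do not overlap. Summing over this flow gives
$$2^\nu\kappa\sum_uz_u\le X.$$
Along a path $P$ of $g$ from $v$, inequality (2) shows that the intervals cover $[0,\lambda_v]$ apart from gaps of total length at most $\ell(P)$. The integrand is non-decreasing, so $\sum_{u\in P}z_u\ge(\lambda_v-\ell(P))_+^\nu$. Writing $v(P)$ for the first bus of $P$, we obtain
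$$\sum_Pg_P\big(\lambda_{v(P)}-\ell(P)\big)_+^\nu\le\kappa\sum_uz_u\le X/2^\nu.$$
Minkowski's inequality now gives $X^{1/\nu}\le(\sum_Pg_P\ell(P)^\nu)^{1/\nu}+X^{1/\nu}/2$. This is the claimed bound on $X$.

Apply Theorem 2 to the support of the optimal flow, and map the arcs back to lines. Every node carries weight $O(\kappa\log n)$, which proves (a). All arcs used are tight in (2), so the forest path from $v$ has length at most $\lambda_v$. For a forest line $e$, Cauchy–Schwarz gives
$$\Big(\sum_{v\text{ uses }e}w_v\sigma_v\Big)^2\le O(\kappa\log n)\sum_{v\text{ uses }e}w_v\sigma_v^2.$$
Multiplying by $R_e$ and summing over $e$ proves (b). ∎

### 5.2. Linear Programming Formulation of DNR

For the rest of Section 5, the smallest resistance is $1$, the demands are positive integers, and $W\le n^{O(1)}$ denotes their sum. Section 6 reduces to this case. We write $x\lesssim y$ for $x\le y\log^{O(1)}n$. We put $\eta=\lceil\ln(4nW)\rceil$, which exceeds $1+\frac12+\dots+\frac1W$.

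**Definition 1 (Route).** *A route is a walk $v_1,\dots,v_k,0$ through load buses to the root, with integer labels $t_1,\dots,t_k\in[1,W]$ such that $t_{i+1}\ge\min(t_i+1,W)$. Step $i$ leaves $v_i$ with label $t_i$ along a line $e_i$. The cost of the route is $\sum_it_iR_{e_i}$.*

A label stands for the load of a line. Labels increase because every bus adds at least one unit of demand. For a flow $(x_P)$ on routes, let $x(v,t)$ be the total flow on steps that leave $v$ with label at most $t$. Consider
$$\begin{aligned}\min_{x\ge0}\quad&\sum_Px_P\operatorname{cost}(P)\\ \text{s.t.}\quad&\sum_{P\text{ starts at }v}x_P=d_v&&\forall v\ne0,\\&x(v,t)\le2t&&\forall v\ne0,\ t\in\{1,\dots,W\}.\end{aligned}\tag{P3}$$
This is a flow problem with side constraints on the pairs (bus, label), so it has an arc formulation of polynomial size. An optimal tree gives a solution $x^*$: send each demand along its tree path, and label each line by its load. This solution has cost $\mathrm{OPT}$ and satisfies the stronger constraints $x^*(v,t)\le t$.

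Compute an optimal solution $x$, decomposed into polynomially many routes, and optimal dual prices $y(v,t)\ge0$ for the last constraints. Define
$$\operatorname{price}(P)=\sum_i\Big(t_iR_{e_i}+\sum_{t\ge t_i}y(v_i,t)\Big).$$
Let $\varphi(v,t)$ be the least price of a route from $v$ with first label at least $t$. By complementary slackness, every route from $v$ with $x_P>0$ has price $\varphi(v,1)$. Such a route is a simple path, since deleting a cycle would lower its price.

Let $\varphi_v$ be $\varphi(v,1)$ rounded up to a power of $16$, which keeps later square roots rational. Put $\Phi=\sum_vd_v\varphi_v$. For a route $P$ with $x_P>0$ we use the following notation:

- $\varphi_P$ is the value $\varphi_v$ of its first bus, so that $\Phi=\sum_Px_P\varphi_P$;
- $t_P(v)$ is its label at bus $v$;
- $\ell_P(v)$ is the length of its part from $v$ to the root.

**Lemma 4 (Properties of the relaxation).** *The following hold for the routes with positive flow.*

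*(a) $\Phi\le32\,\mathrm{OPT}$.*

*(b) For every load bus $v$ and real $z>0$, the routes with $t_P(v)\le z$ carry flow at most $2z$. Moreover, $\sum_{P\ni v}x_P/t_P(v)\le2\eta$.*

*(c) If $P$ and $Q$ both visit a load bus $v$, possibly with $P=Q$, then $\varphi_P\ge\min\{t_P(v),t_Q(v)\}\,\ell_Q(v)$.*

*(d) $\ell(P)^2\le2\rho\varphi_P$.*

*Proof.* (a) Let $Y=\sum_{v,t}t\,y(v,t)$ and $\Phi_0=\sum_vd_v\varphi(v,1)$. By duality the value of (P3) is $\Phi_0-2Y$, so $Y\le\Phi_0/2$. The total price of $x^*$ is at least $\Phi_0$ and at most $\mathrm{OPT}+Y$. Hence $\Phi_0\le2\,\mathrm{OPT}$, and $\Phi\le16\Phi_0$.

(b) The first claim follows from the constraints of (P3). Summation by parts then bounds the sum by $2(1+\frac12+\dots+\frac1W)$.

(c) Clearly $\varphi(v,t)$ is non-decreasing in $t$. We claim that $\varphi(v,t)/t$ is non-increasing. Let $t\le t'\le W$, take a route attaining $\varphi(v,t)$, and replace each label $t_i$ by $\min(t_i+t'-t,W)$. The result is a route with first label at least $t'$. Its cost grows by a factor of at most $t'/t$. The dual part of its price does not grow, since no label decreases. This proves the claim.

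The part of $Q$ from $v$ onward has price exactly $\varphi(v,t_Q(v))$, since otherwise $Q$ could be made cheaper. Its labels are at least $t_Q(v)$, so $\varphi(v,t_Q(v))\ge t_Q(v)\ell_Q(v)$. With $t=\min\{t_P(v),t_Q(v)\}$, the two monotonicity properties give
$$\varphi_P\ge\varphi(v,t)\ge\frac t{t_Q(v)}\,\varphi(v,t_Q(v))\ge t\,\ell_Q(v).$$

(d) The route has at most $n\le W$ steps, so $t_i\ge i$. Therefore
$$\ell(P)^2\le2\sum_iR_{e_i}\sum_{j\le i}R_{e_j}\le2\rho\sum_it_iR_{e_i}\le2\rho\varphi_P.\qquad∎$$

### 5.3. The Backbone

Give each load bus a size $s_v>0$. For a route $P$, let $s_P$ be the size of its first bus, and call $x_P/s_P$ its *weight*. Put $h_P=\varphi_P/s_P$. We require that
$$s_P>s_Q\ \Longrightarrow\ h_P\ge h_Q.\tag{3}$$
The *tail* of $P$ is the set of its load buses $v$ with $t_P(v)\ge s_P$. It is a final segment of $P$. By Lemma 4(c),
$$1\le\ell_P(v)\le\varphi_P/t_P(v)\le h_P\qquad\text{for }v\in\operatorname{tail}(P).\tag{4}$$

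**Lemma 5 (Backbone selection).** *One can compute in deterministic polynomial time a set $J$ of routes with non-empty tails such that:*

*(a) for every load bus $v$ and $t\in\{1,\dots,W\}$, if the routes with $v\in\operatorname{tail}(P)$ and $t_P(v)\ge t$ have total weight at least $1$, then $J$ contains one of them;*

*(b) $\sum_{Q\in J}s_Q\varphi_Q\lesssim\Phi$;*

*(c) for every load bus $v$, $\ \sum_{Q\in J:\,v\in\operatorname{tail}(Q)}s_Q/t_Q(v)\lesssim1$.*

*Proof.* Include each route with a non-empty tail independently, with probability $\min(1,\eta x_P/s_P)$. Let $\Psi$ be the number of pairs $(v,t)$ that violate (a), plus
$$\frac1{4\eta\Phi}\sum_{Q\in J}s_Q\varphi_Q+\frac1{4n\,9^{\eta^2}}\sum_v\ \prod_{Q\in J:\,v\in\operatorname{tail}(Q)}\Big(1+\frac{s_Q}{t_Q(v)}\Big).$$
A pair violates (a) with probability at most $e^{-\eta}\le1/(4nW)$. The sum in (b) has expectation at most $\eta\Phi$. By Lemma 4(b), each product has expectation at most $e^{2\eta^2}$. Hence $\mathbb E\Psi\le3/4$.

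Conditional expectations of $\Psi$ are explicit sums of products. We can therefore fix the choices one at a time and end with $\Psi<1$. This gives (a) and (b). It also gives (c), because $s_Q/t_Q(v)\le1$ on the tail and $1+\xi\ge2^\xi$ on $[0,1]$. ∎

The union of the tails of the routes in $J$ is the *backbone*. The *owner* of a backbone bus $v$ is a route $Q\in J$ that maximizes $t_Q(v)$ among those whose tail contains $v$, with ties broken arbitrarily. The next lemma limits how much flow a single owner can intercept.

**Lemma 6 (Interception).** *Let $Q\in J$ and $z>0$. The routes with $\varphi_P\le z$ that visit a bus owned by $Q$ carry total flow at most $4\eta z$.*

*Proof.* Fix a bus $v$ owned by $Q$. Let $\mathcal A$ be the set of routes through $v$ with $\varphi_P\le z$, and suppose they carry flow $a>0$. We show that $a\le4z/\ell_Q(v)$. By Lemma 4(b), the routes of $\mathcal A$ with $t_P(v)>a/4$ carry at least $a/2$.

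If $t_Q(v)\ge a/4$, apply Lemma 4(c) to one of these routes and $Q$. This gives $z\ge(a/4)\ell_Q(v)$.

Suppose instead that $t_Q(v)<a/4$. By the choice of the owner, no route of $J$ has $v$ in its tail with label above $a/4$. By Lemma 5(a), the routes with $t_P(v)>a/4\ge s_P$ then have weight less than $1$, so they carry flow less than $a/4$. Hence some $P\in\mathcal A$ has $s_P>a/4>t_Q(v)\ge s_Q$. By (3) and (4),
$$z\ge\varphi_P=s_Ph_P\ge(a/4)h_Q\ge(a/4)\ell_Q(v).$$

Finally, the $i$-th load bus of $Q$, counted from the root, has $\ell_Q(v)\ge i$. Summing $4z/\ell_Q(v)$ over the buses owned by $Q$ gives at most $4\eta z$. ∎

## 6. Algorithm and Performance Guarantee

The algorithm divides the network into a ball around the root, the part of the backbone outside the ball, and the remaining buses. It builds a forest in each zone, working inward.

**Algorithm 1 (Reconfiguration in three zones).**

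1. Select the smallest of the four terms in (5) below. If it is $n$, return a shortest-path tree.
2. Normalize the instance as in the proof below, and solve (P3). Let $\gamma$ be the selected term for the normalized instance, rounded up.
3. Choose a radius $r$ and sizes $s_v$.
   - *Case A, term $W^{2/3}$:* $r=\gamma\Phi/W^2$ and $s_v=1$.
   - *Case B, term $(W\rho)^{2/7}$:* $r=\gamma\Phi/W^2$ and $s_v=\sqrt{\tau\varphi_v}$, where $\tau$ is $\gamma^2/\rho$ rounded up to an integer power of $16$.
   - *Case C, term $(n\rho)^{1/3}$:* $r=0$ and $s_v=C$, where $C$ is $\sqrt{\Phi/\gamma}$ rounded up to an integer power of $2$.
4. Let $J=\emptyset$ in Case A. Otherwise compute $J$ by Lemma 5.
5. Let $B$ be the set of buses within distance $r$ of the root. Let $H$ be the backbone minus $B$, and let $U=\mathcal N\setminus(B\cup H)$. For $Q\in J$, let $Z_Q$ be the set of buses of $H$ owned by $Q$.
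6. *Outer forest.* Stop each route that starts in $U$ at its first bus in $B\cup H$, and give it flow $x_P/s_P$. Apply Lemma 3 with demands $d_v$, sizes $s_v$, and targets $B$ and the non-empty sets $Z_Q$. Use $\nu=3$ in Case B and $\nu=1$ otherwise.
7. *Middle forest.* For $v\in H$, let $a_v$ be $d_v$ plus the demand connected to $v$ in step 6.
   - In Case B, give each $v\in Z_Q$ size $\sqrt{h_Q}$, and send its weight $a_v/\sqrt{h_Q}$ along $Q$ until it reaches $B$. Apply Lemma 3 on $H$ with target $B$ and $\nu=2$.
   - In Case C, take a shortest-path tree of the subgraph induced by $H\cup\{0\}$.
8. *Inner tree.* Take a shortest-path tree on $B$. Return the union of the three forests.

**Theorem 3 (Performance guarantee).** *Algorithm 1 is deterministic, runs in polynomial time, and returns a spanning tree whose loss in (P1) is within a factor*
$$\min\big\{(W\rho)^{2/7},\ W^{2/3},\ (n\rho)^{1/3},\ n\big\}\cdot\log^{O(1)}n\tag{5}$$
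*of the optimum.*

*Proof.* The bound for the shortest-path tree is [4, Theorem 2]. Assume that another term is selected.

**Normalization.** Scale the smallest resistance to $1$. In Cases A and B the selected term is at most $n$, so $W\le n^{7/2}$.

In Case C we have $\rho\le n^2$. Here we raise every demand to at least $d_{\max}/n^3$, after which $W\le n^4$. This adds at most $d_{\max}/n^2$ to any load. It therefore increases $\sqrt{f(T)}$ by at most $\sqrt{n\rho}\,d_{\max}/n^2\le d_{\max}\le\sqrt{\mathrm{OPT}}$, for every tree $T$.

In all cases, scale the smallest demand to $1$ and round the demands up to integers. This changes $W$ and all losses by constant factors. The assumptions of Section 5.2 now hold, and all steps take polynomial time. The sizes satisfy (3) in Cases B and C.

Each bus of $U$ is connected to $B\cup H$, each bus of $H$ to $B$, and each bus of $B$ to the root, by a unique path. So the output is a spanning tree. By Lemma 4(a), it suffices to show that its loss is $\lesssim\gamma\Phi$.

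**Inner tree.** Every line has load at most $W$, and every unit of demand travels a length of at most $r$ inside $B$. The inner loss is therefore at most $W^2r\le\gamma\Phi$.

**Case A.** Suppose the routes through a bus $v\notin B$ carry flow $a$. By Lemma 4(b), at least half of it has label above $a/4$. By Lemma 4(c), these routes have $\varphi_P\ge ar/4$. Thus $\Phi\ge a^2r/8$, and step 6 has $\kappa\le\sqrt{8\Phi/r}$.

Since $\sum_Px_P\ell(P)\le\Phi$, Lemma 3 bounds the outer loss by
$$\lesssim\Phi\sqrt{\Phi/r}=\Phi W/\sqrt\gamma\le\gamma\Phi.$$
There is no middle zone, so this case is complete.

**Bounds common to Cases B and C.** Let $v\in U$. The routes through $v$ whose tail does not contain $v$ have $s_P>t_P(v)$, so their weight is at most $2\eta$ by Lemma 4(b). Those whose tail contains $v$ have weight less than $1$ by Lemma 5(a), because $v$ is not in the backbone. So step 6 can use $\kappa=2\eta+1$.

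For $Q\in J$, let $\mathcal P_Q$ be the set of routes whose first bus in $B\cup H$ lies in $Z_Q$, including the routes that start there. These sets are disjoint. Let $A_Q$ be the flow of $\mathcal P_Q$ and $\omega_Q$ its weight. Charging each pair of routes to the one with larger $\varphi$, Lemma 6 gives
$$\sum_QA_Q^2\le2\sum_Q\sum_{P\in\mathcal P_Q}x_P\cdot4\eta\varphi_P\le8\eta\Phi.\tag{6}$$

Let $V_Q$ consist of $Z_Q$ and the buses that the outer forest connects to $Z_Q$. Put $w_v=d_v/s_v$ and
$$\hat A_Q=\sum_{v\in V_Q}d_v=\sum_{v\in Z_Q}a_v,\qquad\hat\omega_Q=\sum_{v\in V_Q}w_v.$$
By Lemma 3(a),
$$\hat\omega_Q\lesssim\omega_Q+1.\tag{7}$$

**Case B.** Here $s_P=\tau h_P$ and $\varphi_P=\tau h_P^2$. The definition of the sizes gives
$$\sum_vw_vs_v^3=\tau\Phi.\tag{8}$$
Lemma 5(b) and (4) give
$$|J|\le\sum_{Q\in J}h_Q^3\lesssim\Phi/\tau^2.\tag{9}$$

*Outer loss.* By Lemma 4(d), $\ell(P)\le\sqrt{2\rho/\tau}\,s_P$. The numbers $\lambda_v$ of Lemma 3 therefore satisfy
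$$\sum_{v\in U}w_v\lambda_v^3\le8\sum_P\frac{x_P}{s_P}\ell(P)^3\le8(2\rho/\tau)^{3/2}\,\tau\Phi.$$
By Hölder's inequality and (8), the outer loss is
$$\lesssim\sum_{v\in U}w_vs_v^2\lambda_v\le\Big(\sum_{v\in U}w_vs_v^3\Big)^{2/3}\Big(\sum_{v\in U}w_v\lambda_v^3\Big)^{1/3}\lesssim\sqrt{\rho\tau}\,\Phi.\tag{10}$$

*Demand delivered to the backbone.* The rounding controls weights only, so it may deliver buses of large size where $x$ delivered buses of small size. We show that (6) survives nevertheless.

Order $\mathcal P_Q$ as $P_1,P_2,\dots$ by non-decreasing $\varphi$. Let $m_i=x_{P_1}+\dots+x_{P_i}$ and $m_0=0$. Lemma 6 gives $m_i\le4\eta\varphi_{P_i}$, that is, $s_{P_i}\ge\sqrt{\tau m_i/(4\eta)}$. Hence
$$\omega_Q\le\sqrt{\frac{4\eta}\tau}\sum_i\frac{m_i-m_{i-1}}{\sqrt{m_i}}\le4\sqrt{\frac{\eta A_Q}\tau}.$$
Together with (6), (7) and (9), this gives
$$\sum_Q\hat\omega_Q^4\lesssim\frac1{\tau^2}\sum_QA_Q^2+|J|\lesssim\frac\Phi{\tau^2}.$$
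Put $S_Q=\sum_{v\in V_Q}w_vs_v^3$. Hölder's inequality gives $\hat A_Q=\sum_{v\in V_Q}w_vs_v\le\hat\omega_Q^{2/3}S_Q^{1/3}$. The sets $V_Q$ are disjoint, so a second application and (8) give
$$\sum_Q\hat A_Q^2\le\Big(\sum_Q\hat\omega_Q^4\Big)^{1/3}\Big(\sum_QS_Q\Big)^{2/3}\lesssim\Big(\frac\Phi{\tau^2}\Big)^{1/3}(\tau\Phi)^{2/3}=\Phi.\tag{11}$$

*Middle loss.* The paths in step 7 follow tails, so they stay in $H$ until they reach $B$. Let $u\in H$, and let $J_u$ be the set of routes of $J$ whose tail contains $u$. Since $u\notin B$, Lemma 4(c) gives $\varphi_Q\ge t_Q(u)\,r$ for $Q\in J_u$. By Lemma 5(c),
$$\sum_{Q\in J_u}\frac1{h_Q}=\sum_{Q\in J_u}\frac{s_Q}{\varphi_Q}\le\frac1r\sum_{Q\in J_u}\frac{s_Q}{t_Q(u)}\lesssim\frac1r.$$
By Cauchy–Schwarz and (11), the flow that visits $u$ in step 7 is at most
$$\sum_{Q\in J_u}\frac{\hat A_Q}{\sqrt{h_Q}}\lesssim\sqrt{\Phi/r}.$$
So this application of Lemma 3 has $\kappa\lesssim\sqrt{\Phi/r}$.

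For $v\in Z_Q$, write $\sigma_v=\sqrt{h_Q}$ and $w'_v=a_v/\sigma_v$. By (4), the path of $v$ has length at most $\sigma_v^2$. By (9) and (11),
$$\Sigma:=\sum_{v\in H}w'_v\sigma_v^4=\sum_Q\hat A_Qh_Q^{3/2}\le\Big(\sum_Q\hat A_Q^2\Big)^{1/2}\Big(\sum_Qh_Q^3\Big)^{1/2}\lesssim\Phi/\tau.$$
Lemma 3 gives numbers $\lambda'_v$ with $\sum_vw'_v(\lambda'_v)^2\le4\Sigma$. By Cauchy–Schwarz, $\sum_vw'_v\sigma_v^2\lambda'_v\le2\Sigma$. The middle loss is thus $\lesssim\sqrt{\Phi/r}\cdot\Phi/\tau$.

*Total.* Adding the inner loss, the middle loss and (10),
$$f(T)\lesssim W^2r+\frac{\Phi^{3/2}}{\tau\sqrt r}+\sqrt{\rho\tau}\,\Phi\lesssim\Big(\gamma+\frac{W\rho}{\gamma^{5/2}}\Big)\Phi\le2\gamma\Phi,$$
because $\gamma^{7/2}\ge W\rho$.

**Case C.** Let $z>0$. The steps with label at most $z$ contribute at most $2zn\rho$ to $\sum_Px_P\ell(P)$, by Lemma 4(b). The other steps contribute at most $\Phi/z$. Taking $z=\sqrt{\Phi/(n\rho)}$ gives $\sum_Px_P\ell(P)\le3\sqrt{n\rho\Phi}$. By Lemma 3, the outer loss is
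$$\lesssim C\sqrt{n\rho\Phi}\lesssim\Phi\sqrt{n\rho/\gamma}\le\gamma\Phi.$$

Lemma 5(b) and (4) give $C^2|J|\le C^2\sum_Qh_Q\lesssim\Phi$. By (7), $\hat A_Q=C\hat\omega_Q\lesssim A_Q+C$, so (6) yields $\sum_Q\hat A_Q^2\lesssim\Phi$.

A bus of $Z_Q$ is within distance $h_Q$ of the root in the subgraph induced by $H\cup\{0\}$. By the triangle inequality for the norm $(\sum_eR_eF_e^2)^{1/2}$, the middle loss is at most
$$\Big(\sum_Q\hat A_Q\sqrt{h_Q}\Big)^2\le\sum_Q\hat A_Q^2\cdot\sum_Qh_Q\lesssim\Phi^2/C^2\le\gamma\Phi.\qquad∎$$

**Corollary 1.** *Fix rational $\alpha,\beta\ge0$, and consider instances whose demands differ by a factor of at most $n^\alpha$ and whose resistances differ by a factor of at most $n^\beta$. Ratio $\tilde O(n^{\theta(\alpha,\beta)})$ is achievable in polynomial time, and ratio $n^{\theta(\alpha,\beta)-\epsilon}$ is NP-hard for every $\epsilon>0$. In particular, the optimal exponent is $2/7$ for (P2), and $2/3$ for equal demands with arbitrary resistances.*

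*Proof.* Substitute $W\le n^{1+\alpha}$ and $\rho\le n^\beta$ in Theorem 3, and apply Theorem 1. We have $\theta(0,0)=2/7$. For equal demands, the term $W^{2/3}=n^{2/3}$ does not depend on $\rho$, and $\theta(0,4/3)=2/3$. ∎

Every branch exchange lowers the loss. Hence the local search of [1], started from the output of Algorithm 1, also satisfies the multiplicative guarantee (5).

## 7. Conclusion

We determined the approximation exponent of single-substation DNR in terms of the spread of the demands and the resistances. It is $2/7$ for the unit problem of [1], and $2/3$ when only the demands are equal. The algorithm rounds one linear relaxation in three zones, and a single reduction matches its exponent throughout.

The bounds agree only up to a factor $n^{\epsilon}$, and we have not optimized the logarithmic factors or tested the algorithm on real feeders. The analysis also relies on loads growing toward the root, which fails once buses can inject power. Whether bounded demands still allow a sublinear ratio in that setting is a natural next question.
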